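# How Noisy Can Unlabeled Data Be? A Sharp Threshold for Adversarial Robustness in Gaussian Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data can replace labels in adversarially robust learning, and experiments show that the benefit fades as these data are corrupted by Gaussian noise. We determine how much noise can be tolerated when each class is produced from $s$ Gaussian seeds by an unknown $L$-Lipschitz generator. For noise of standard deviation $\tau$ per coordinate, the critical robust radius is
$$r_c=\tau\sqrt{s\log(L/\tau)}.$$
If the classes can be separated at a larger radius, one label per class and polynomially many noisy samples yield a robust classifier. At smaller radii, exponentially many noisy samples are necessary and sufficient, even with polynomially many clean labeled ones. The leading constant is exact when $L/\tau$ is large and the ambient dimension $d$ is much larger than $s\log(L/\tau)$. We also solve the corresponding deconvolution problem for large $L/\tau$. From polynomial to exponential sample sizes, its minimax squared Wasserstein risk stays at $(1\pm o(1))\,d\tau^2\big(1-(\tau/L)^{2s/d}\big)$.

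## 1 Introduction

A robust classifier can require many more samples than an accurate one (Schmidt et al., 2018), and the extra samples need not carry labels (Carmon et al., 2019; Uesato et al., 2019). Deng et al. (2021) asked whether they may also come from another domain. They modeled the inputs as Lipschitz images of Gaussian seeds, and gave a positive answer when a known feature map separates the class means. They also added increasing amounts of Gaussian noise to unlabeled SVHN images, and saw the gain in robustness shrink.

This experiment raises a basic question. Gaussian convolution is injective, so infinitely many noisy samples are as informative as clean ones. Could a better algorithm therefore recover the lost robustness from a reasonable amount of data? We answer this question for an unknown generator, with no feature map and no restriction on the classifier.

**Our contributions.** We show that the value of noisy data undergoes a phase transition, and we locate it. Below a critical noise level, polynomially many unlabeled samples and two labels suffice, even if most of the unlabeled data are irrelevant (Theorem 1). The tolerable noise does not decrease with the ambient dimension, so the noise vector may be far longer than the distance between the classes. Above the critical level, subexponentially many noisy samples can leave the learner with no robustness at all (Theorem 2). Exponentially many always suffice (Theorem 3).

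The same methods give the minimax risk, with its leading constant, of learning the generative model itself from noisy samples (Theorem 4). The upper bounds rest on an inequality for denoising with the wrong prior. The lower bounds rest on Lipschitz generators whose laws are far apart, but become exponentially close after noise is added. All results concern sample complexity; our algorithms are not computationally efficient.

**Related works.** Carmon et al. (2019) and Saberi et al. (2023) analyze irrelevant or shifted unlabeled data for Gaussian mixtures. Attias et al. (2022) give a distribution-free theory for in-domain data. Bubeck et al. (2018) show that a small cover of a generative class permits robust learning from clean samples. We use their principle, together with the Hermite covering of Lipschitz functions found in Bizeul and Klartag (2025). We also borrow their device of an extra coordinate that reveals the label but is easy to erase.

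In fixed dimension, Gaussian deconvolution has logarithmic rates (Fan, 1991; Dedecker and Michel, 2013). These rates do not determine the risk when the dimension grows and the sample is subexponential. Daras et al. (2025) compare clean and noisy samples for diffusion models, with theory for Gaussian mixtures. We know of no earlier sharp threshold or sharp risk for general Lipschitz generators.

Our hard instances concatenate two classical objects: codes whose noisy output mimics a fixed law (Han and Verdú, 1993; Cuff, 2013), and sparse generators of bounded independence (Siegel, 2004). That noise strengthens bounded independence is an idea of Haramaty et al. (2018). Chen et al. (2022) use cryptographic assumptions to build generators that fool efficient tests. Ours fool every test, once noise is added.

## 2 Set-up

An input $x\in\mathbb R^d$ has a uniform label $y\in\{\pm1\}$, and $P_y$ denotes its law given $y$. Norms and Lipschitz constants are Euclidean.

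**Definition 1 (Robust error).** The robust error of a classifier $g$ at radius $r$ is
$$\beta^r(g)=\mathbb P\big(\exists x':\|x'-x\|\le r,\ g(x')\ne y\big).$$

Robustness at radius $r$ implies $\ell_\infty$ robustness at radius $r/\sqrt d$. The attack in our lower bound changes a single coordinate, so that bound holds for every $\ell_p$ ball.

**Gaussian generative model.** Let $\mathcal G$ be the set of laws of $\rho(z)$, where $z\sim\mathcal N(0,I_s)$ and $\rho:\mathbb R^s\to\mathbb R^d$ is $L$-Lipschitz with $\|\rho(0)\|\le L\sqrt s$. We assume $P_+,P_-\in\mathcal G$. Apart from this bound on the location, it includes the model $x=\rho(yz)$ of Deng et al. (2021), with the scale of the seeds absorbed into $L$.

**Definition 2 (Separability).** The classes are *$r_*$-separable* if there are closed sets $A_+,A_-$ at distance at least $2r_*$ with $P_y(A_y)\ge1/2$ for both $y$.

This holds whenever some classifier has robust accuracy at least $1/2$ on each class at radius $r_*$. Conversely, by Gaussian concentration, it implies that some classifier has exponentially small robust error at radius $r_*-\xi\sqrt s$, for every fixed $\xi>0$.

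**Noisy domain.** Write $P^t=P*\mathcal N(0,tI_d)$. The learner knows $s$, $L$ and $\tau$. It receives $n$ clean samples from each class and $\tilde n$ unlabeled samples from a law $Q$ satisfying
$$Q\ge\alpha P_y^{\tau^2}\qquad\text{for }y=\pm1 ,$$
where $\alpha>0$ is known. The rest of $Q$ is arbitrary. We call $Q=\frac12(P_+^{\tau^2}+P_-^{\tau^2})$ the *pure* case.

**Notations and terminology.** We write $W_1,W_2$ for Wasserstein distances, $\|\cdot\|_1$ for the $L^1$ norm of a signed measure, and $G$ for a standard Gaussian vector. Put
$$H=s\log(L/\tau),\qquad \bar H=H+3s,\qquad r_c=\tau\sqrt H,$$
$$\Lambda^2=d\tau^2\big(1-e^{-2H/d}\big),\qquad \lambda=\frac{\Lambda}{\tau\sqrt d}.$$

## 3 Theoretical Results

We first treat classification on both sides of the threshold, and then the estimation of the generative model. Proofs are in the appendix.

**Assumptions.** The parameters $L\ge\tau>0$ are fixed and $s$ is sufficiently large. Statements are uniform over $d\ge s$. Constants $c,C,K$ may depend on the fixed parameters, but never on $s$ or $d$.

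### 3.1 Robust learning via noisy unlabeled data

The main step is to show that separation survives the noise. For $r_*$-separable classes, define
$$\chi=\frac{\tau\sqrt{\bar H}}{r_*},\qquad R=\max\Big\{r_*(1-\chi)_+^{5/2},\ r_*-\tau\sqrt d\Big\}.$$

**Proposition 1.** *If $P_+,P_-\in\mathcal G$ are $r_*$-separable, then $W_2(P_+^{\tau^2},P_-^{\tau^2})\ge2R-4L$.*

*Semi-supervised learning algorithm:*

1. From the unlabeled data, compute a short list of candidates for the noisy class laws (Lemma 2).
2. For each ordered pair $(\nu,\nu')$ in the list, take a 1-Lipschitz $f$ with $\mathbb E_\nu f-\mathbb E_{\nu'}f=W_1(\nu,\nu')$. Set $\bar f(x)=\mathbb Ef(x+\tau G)$, in the manner of randomized smoothing (Cohen et al., 2019).
3. Given one clean example $x_y$ from each class, choose the $\bar f$ maximizing $\bar f(x_+)-\bar f(x_-)$. Threshold it at the midpoint of these two values.

**Theorem 1 (Robust accuracy).** *Fix $\alpha,\xi\in(0,1)$. There are $K,c>0$ with the following property. Suppose the classes are $r_*$-separable, $R>\xi\sqrt s$, $n=1$ and $\tilde n\ge ds^K$. Then, with probability at least $1-e^{-cs}$, the algorithm has robust error at most $e^{-cs}$ at radius $R-\xi\sqrt s$.*

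The algorithm does not need $r_*$. Its radius is of order $r_*$ when $\chi$ is bounded away from one, and is close to $r_*$ when $\chi$ is small.

**Slightly more noise removes the benefit.** Heuristically, a generator can produce about $e^H$ distinguishable outputs. A Gaussian channel conceals which of $e^H$ orthogonal signals was sent when their squared length is below $2\tau^2H$. At that length, the signals are at distance $2r_c$. The next theorem realizes this picture with Lipschitz generators.

**Theorem 2 (Exponential lower bound).** *For every $\eta\in(0,1)$ and $K_0\in\mathbb N$ there is $C_0$ such that the following holds, for some $c>0$, whenever $L/\tau\ge C_0$. Let $0<r\le L\sqrt s/2$ and*
$$r_*^2=r^2+(1-\eta)\frac{\Lambda^2}{2(1+\lambda)} .$$
*Consider any algorithm that receives at most $s^{K_0}$ clean samples and $e^{cs}$ noisy samples from each class, all labeled. There is an $r_*$-separable pair in $\mathcal G$ on which its expected robust error at radius $r$ is at least $49\%$. On this pair, the sign of the last coordinate has zero standard error.*

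The attack radius $r$ may be arbitrarily small. The exponential order cannot be increased.

**Theorem 3 (Removing the noise).** *Fix $0<\tau'<\tau$ and let $\mu=\frac12(P_++P_-)$. For every $\varepsilon\in(0,1)$, a sample of size $d(e^s/\varepsilon)^C$ from $\mu^{\tau^2}$ suffices to estimate $\mu^{\tau'^2}$ with expected $L^1$ error at most $\varepsilon$.*

**Corollary 1 (Sharp threshold).** *For every $\eta\in(0,1/2)$ and $K_0\ge2$ there is $C_0$ such that the following holds in the pure case. Let $L/\tau\ge C_0$, $C_0H\le d\le s^{K_0}$ and $1\le n\le s^{K_0}$. The number of noisy samples needed for expected robust error $1\%$ at radius $\eta^3r_*/32$, over all $r_*$-separable pairs, is*
$$s^{O(1)}\ \text{ if }r_*\ge(1+\eta)r_c,\qquad\quad e^{\Theta(s)}\ \text{ if }\eta r_c\le r_*\le(1-\eta)r_c .$$

Indeed, in the first case $\chi\le1-\eta/3$, and Theorem 1 applies. In the second case Theorem 2 gives the lower bound, because $\Lambda^2/(2(1+\lambda))\sim r_c^2$ as $H/d\to0$. For the upper bound, use Theorem 3 to simulate polynomially many samples at a small constant noise level, and then apply Theorem 1.

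**Remark 1.** We always have $\Lambda^2/(2(1+\lambda))\ge\tau^2\min(H,d)/5$. So for large $L/\tau$ and every $d\ge s$, the critical radius has order $\tau\sqrt{\min(H,d)}$.

### 3.2 Learning the generative model from noisy data

One might instead estimate the clean distribution and train on synthetic samples from it. The next theorem gives the accuracy with which this can be done.

*Deconvolution algorithm:* fit a law $P'\in\mathcal G$ to the noisy data. Add to $P'$ slightly more noise than the data contain, apply the Bayes denoiser for $P'$, and output the law of the result.

**Theorem 4 (Minimax deconvolution risk).** *For every $\eta\in(0,1)$ and $K_0\in\mathbb N$ there is $C_0$ such that the following holds, for some $K,c>0$, whenever $L/\tau\ge C_0$. Given $0\le n\le s^{K_0}$ samples from $P$ and $\tilde n$ samples from $P^{\tau^2}$, where $ds^K\le\tilde n\le e^{cs}$,*
$$(1-\eta)\Lambda^2\ \le\ \inf_{\hat P}\sup_{P\in\mathcal G}\mathbb E\,W_2^2(\hat P,P)\ \le\ (1+\eta)\Lambda^2 .$$

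For $d=s$ the risk is nearly $d\tau^2$, which the noisy law itself already attains. For $d\gg H$ it is nearly $2\tau^2s\log(L/\tau)$, so almost all of the noise can be removed.

## 4 Further Discussions

In the worst case, the loss of robustness caused by noise is intrinsic, and no training method avoids it with subexponential data. Our results do not predict the curve for a particular dataset.

Three questions remain open. Our constants are sharp only as $L/\tau\to\infty$, and for classification only when $d\gg H$. The best attainable radius at subcritical noise is bounded on both sides by Theorems 1 and 2, but the bounds do not coincide. Finally, efficient algorithms may have a lower noise threshold.

# Appendix

## A Omitted Proofs

### A.1 Notation and standard facts

Let $\varphi_t$ be the density of $\mathcal N(0,tI)$. For a prior $\mu$, let $m(y)$ and $v(y)$ be the mean and the trace of the covariance of $X\sim\mu$ given $X+\sqrt tG=y$. Write $m',v'$ for a second prior $\mu'$.

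**Concentration and transport.** Let $\nu$ be a $\sigma$-Lipschitz image of a standard Gaussian. Every 1-Lipschitz $f$ satisfies $\nu(f-\mathbb E_\nu f\ge w)\le e^{-w^2/2\sigma^2}$. Also $W_2^2(\nu',\nu)\le2\sigma^2\mathrm{KL}(\nu'\|\nu)$ for every $\nu'$ (Talagrand, 1996). For $P\in\mathcal G$, these apply to $P$ with $\sigma^2=L^2$ and to $P^{\tau^2}$ with $\sigma^2=2L^2$.

For two such noisy laws $\nu,\nu'$,
$$W_2(\nu,\nu')\le W_1(\nu,\nu')+o(\sqrt s).\tag{1}$$
To see this, condition an optimal $W_1$ coupling on the distance being at most $W_1/(1-1/s)$. This event has probability at least $1/s$, so each marginal moves by at most $2L\sqrt{\log s}$ in $W_2$. Finally, $W_1\le4L\sqrt s$.

**Mismatched estimation.** For priors with finite second moments, let
$$\kappa(t)=\mathrm{KL}(\mu'^t\|\mu^t),\qquad u(t)^2=\mathbb E_{Y\sim\mu'^t}\|m(Y)-m'(Y)\|^2 .$$
Then $\kappa$ is locally absolutely continuous, and
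$$\frac{d\kappa}{dt}=-\frac{u^2}{2t^2},\qquad\quad \kappa(t)\le\frac{W_2^2(\mu^{\tau^2},\mu'^{\tau^2})}{2(t-\tau^2)}\quad(t>\tau^2).\tag{2}$$
The identity is due to Verdú (2010). The inequality follows from joint convexity of KL.

**Soft covering.** Let $X,X_1,\dots,X_M$ be i.i.d. from $\mu$, and let $Y=X+\sqrt tG$. For every positive density $g$ and every $B\in\mathbb R$,
$$\mathbb E\Big\|\frac1M\sum_i\varphi_t(\cdot-X_i)-\mu^t\Big\|_1\le2\,\mathbb P\Big(\log\frac{\varphi_t(Y-X)}{g(Y)}>B\Big)+\sqrt{\frac{e^B}M}.\tag{3}$$
Split $\varphi_t(y-X_i)$ according to whether it exceeds $e^Bg(y)$. The large parts contribute the first term. The average of the small parts has variance at most $e^Bg(y)\mu^t(y)/M$, and $\int\sqrt{g\mu^t}\le1$.

### A.2 Proof of Proposition 1 and Theorem 1

We first bound the posterior variance of one model on data drawn from another.

**Lemma 1.** *Let $\mu,\mu'$ be members of $\mathcal G$, each conditioned on an event of probability at least $1/2$. Let $t\ge\tau^2$, $X'\sim\mu'$ and $Y=X'+\sqrt tG$. Put $\bar v=\mathbb Ev(Y)$, $\bar v'=\mathbb Ev'(Y)$ and $I'=I(X';Y)$. Then:*

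*(a) $I'\le\bar H$ and $\bar v'\le td(1-e^{-2\bar H/d})\le2t\bar H$.*

*(b) $\bar v\le\bar v'+u\sqrt{td}$.*

*(c) $\bar v\le u^2+2t(\bar H+2\kappa)$.*

*Proof.* Put $a=m(Y)-Y$ and $a'=m'(Y)-Y$. Differentiating under the integral gives $a'=t\nabla\log\mu'^t(Y)$ and $v=t\operatorname{div}m$. Integration by parts then gives
$$\bar v=td-\mathbb E\langle a,a'\rangle,\qquad \bar v'=td-\mathbb E\|a'\|^2 .\tag{4}$$
It is justified by the growth bound $v(y)+\|m(y)-y\|^2\le\mathbb E_\mu\|X-y\|^2$. Part (b) follows from (4) by Cauchy–Schwarz.

The differential entropy of $Y$ is $h(Y)=I'+\frac d2\log(2\pi et)$. Stam's (1959) inequality says that the Fisher information of $Y$ is at least $2\pi ed\,e^{-2h(Y)/d}$. By (4),
$$\bar v'\le td(1-e^{-2I'/d})\le2tI'.\tag{5}$$

Let $\rho$ be the generator of $\mu$. Let $\mathbb P_0$ be the law of $(z,\rho(z)+\sqrt tG)$ without conditioning, and let $p$ be the density of its second component. Define
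$$\iota(z,y)=\log\varphi_t(y-\rho(z))-\log p(y).$$
For $\pi=\mathcal N(z,(\tau/L)^2I_s)$, Jensen's inequality gives
$$\log p(y)\ge\mathbb E_{z'\sim\pi}\log\varphi_t(y-\rho(z'))-\mathrm{KL}\big(\pi\,\|\,\mathcal N(0,I_s)\big).$$
The divergence is at most $H+\|z\|^2/2$, and $\mathbb E_\pi\|\rho(z')-\rho(z)\|^2\le ts$. Expanding the square at $y=\rho(z)+\sqrt tG$ gives
$$\iota\le H+\tfrac12\|z\|^2+\tfrac s2-\langle G,w(z)\rangle ,$$
where $w(z)=\mathbb E_\pi[\rho(z')-\rho(z)]/\sqrt t$ satisfies $\|w(z)\|^2\le s$. Hence
$$\mathbb E_0e^{\iota/2}\le e^{H/2+s/4}\,2^{s/2}e^{s/8}\le e^{H/2+3s/4}.\tag{6}$$

Now draw $Y\sim\mu'^t$, and then draw $z$ from the posterior of the conditioned model $\mu$. This joint law has divergence at most $\kappa+\log2$ from $\mathbb P_0$. The Donsker–Varadhan inequality and (6) give $\mathbb E\iota\le\bar H+2\kappa$.

On the other hand, $-\mathbb E\log p(Y)\ge h(Y)$, and (4) gives
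$$\mathbb E\|Y-\rho(z)\|^2=\bar v+\mathbb E\|a\|^2=td+u^2+\bar v'-\bar v .$$
Therefore
$$I'+\frac{\bar v-\bar v'-u^2}{2t}\le\mathbb E\iota\le\bar H+2\kappa .$$
Taking $\mu=\mu'$ shows that $I'\le\bar H$, which with (5) proves (a). For general $\mu$, the same display and $\bar v'\le2tI'$ prove (c). ∎

**Proof of Proposition 1.** Let $\mu,\mu'$ be $P_+,P_-$ conditioned on $A_+,A_-$. By the transport inequality, each moves by at most $2L$ in $W_2$. So it suffices to show that $W:=W_2(\mu^{\tau^2},\mu'^{\tau^2})\ge2R$. The triangle inequality gives $W\ge2r_*-2\tau\sqrt d$. For the other bound we may assume $\chi<1$.

*Case $\chi\ge1/2$.* Given $Y\sim\mu'^t$, draw independently one point from each of the two posteriors. These points lie in $A_+$ and $A_-$, so Lemma 1 gives
$$4r_*^2\le u^2+\bar v+\bar v'\le2u^2+4t(\bar H+\kappa).$$
By (2), this implies
$$\frac d{dt}\,\frac\kappa t\le-\frac{r_*^2}{t^3}+\frac{\bar H}{t^2}.$$
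Integrate from $t$ to $t_c=r_*^2/\bar H$ and use $\kappa(t_c)\ge0$. For $\tau^2\le t\le t_c$ we obtain
$$\kappa(t)\ge\frac{r_*^2}{2t}\Big(1-\frac t{t_c}\Big)^2 .$$
At $t=\tau^2/\chi=\chi t_c$, the inequality in (2) gives $W^2\ge r_*^2(1-\chi)^3$. Since $1-\chi\le1/2$, it follows that $W\ge2r_*(1-\chi)^{5/2}$.

*Case $\chi\le1/2$.* Couple $Y=X+\tau G$ and $Y'=X'+\tau G'$ optimally. Given $(Y,Y')$, draw $X$ and $X'$ independently from their respective posteriors. As $G$ is independent of $X$,
$$I(G;X,X')=I(G;X'\mid X)\le I(X';Y')\le\bar H .$$
The divergence of any law from $\mathcal N(0,I)$ is at least half the squared norm of its mean. Thus $\mathbb E\|\mathbb E[G\mid X,X']\|^2\le2\bar H$, and likewise for $G'$. Taking conditional expectations in $X-X'=Y-Y'-\tau G+\tau G'$ gives $2r_*\le W+2\tau\sqrt{2\bar H}$. Hence
$$W\ge2r_*(1-\sqrt2\chi)\ge2r_*(1-\chi)^{5/2}.\qquad∎$$

The next lemma combines a cover with an overlap argument of the kind used by Steinhardt et al. (2018).

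**Lemma 2.** *Fix $\alpha,\xi\in(0,1)$. From $\tilde n\ge ds^K$ samples of $Q$, one can compute a list of at most $\lceil4/\alpha\rceil$ members of $\mathcal G$ with the following property. For each fixed $P\in\mathcal G$ with $Q\ge\alpha P^{\tau^2}$, with probability at least $1-e^{-s}$ some listed $P'$ has $W_1(P^{\tau^2},P'^{\tau^2})\le\xi\sqrt s$. If $Q=P^{\tau^2}$, a list of size one suffices.*

*Proof.* Let $w=\xi\sqrt s/5$. If $\rho_j$ is the degree-$j$ Hermite component of a generator, then
$$\sum_jj\,\mathbb E\|\rho_j\|^2=\mathbb E\|\nabla\rho\|_F^2\le L^2s .$$
So truncation at a constant degree $k$ has $L^2$ error at most $w/4$. The truncations lie in a ball of radius $2L\sqrt s$ in a space of dimension at most $d(s+1)^k$. Hence $\mathcal G$ has a $w$-net in $W_2$, consisting of members of $\mathcal G$, of log-cardinality at most $ds^{k+1}$. Let $\mathcal M$ be the set of their noisy laws.

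For each unordered pair $\{\nu,\nu'\}\subset\mathcal M$, fix a 1-Lipschitz $f$ with $|\mathbb E_\nu f-\mathbb E_{\nu'}f|=W_1(\nu,\nu')$. A point $y$ *supports $\nu$ against $\nu'$* if $|f(y)-\mathbb E_\nu f|\le2w$. Put
$$j_0=\lceil4/\alpha\rceil+1,\qquad \beta=\frac1{2j_0},\qquad n_0=\lceil\alpha\tilde n/2\rceil .$$
Accept $\nu$ if some set of $n_0$ samples has this property: for every $\nu'$, all but $\beta n_0$ of them support $\nu$ against $\nu'$. Output a maximal family of accepted laws with pairwise $W_1$ distances greater than $4w$. If no law is accepted, output an arbitrary one.

No point supports each of two output laws against the other. So their witness sets share at most $2\beta n_0$ samples. If there were $j_0$ output laws, the union of their witness sets would have size at least $j_0n_0-j_0^2\beta n_0>\tilde n$. This bounds the size of the list.

Except with probability $e^{-c\tilde n}$, at least $n_0$ samples come from the component $P^{\tau^2}$. Let $\nu\in\mathcal M$ be within $w$ of that component. Each such sample fails to support $\nu$ against a given $\nu'$ with probability at most $2e^{-w^2/4L^2}\le\beta/2$. For $K=k+2$, Hoeffding's inequality and a union bound show that $\nu$ is accepted with probability at least $1-e^{-s}$. Some output law is then within $5w$ of $P^{\tau^2}$.

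If $Q=P^{\tau^2}$, take $n_0=\tilde n$ and $\beta=1/4$ instead. Any two accepted laws are then within $4w$. ∎

**Proof of Theorem 1.** Apply Lemma 2 with accuracy $w=\xi\sqrt s/6$. By Proposition 1 and (1),
$$D:=W_1(P_+^{\tau^2},P_-^{\tau^2})\ge2R-o(\sqrt s).$$
Each $\bar f$ is 1-Lipschitz, and $\mathbb E_{P_y}\bar f=\mathbb E_{P_y^{\tau^2}}f$. So one candidate has $\mathbb E_{P_+}\bar f-\mathbb E_{P_-}\bar f\ge D-4w$.

The list has bounded size and is independent of the labeled examples. With probability $1-e^{-cs}$, we therefore have $|\bar f(x_y)-\mathbb E_{P_y}\bar f|\le w$ for all candidates and both $y$. The selected function then has empirical gap at least $D-6w$. Its threshold $b$ satisfies $y(\mathbb E_{P_y}\bar f-b)\ge D/2-4w$.

By concentration, a test point has $y(\bar f(x)-b)>D/2-5w\ge R-6w$, except with probability $e^{-w^2/2L^2}$. Since $\bar f$ is 1-Lipschitz, this proves the theorem. ∎

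### A.3 Proof of Theorem 2

The generator fills $N$ blocks with codewords taken from $q$ codebooks. Noise almost conceals which codebook is used in a block. A sparse outer code makes the total leakage exponentially small, and a random polynomial shift hides the construction from the clean samples.

**Parameters.** Fix a small $\delta>0$ depending on $\eta$. Constants in $O(\delta)$ are absolute. Put
$$\zeta=\frac{\delta e^{-2/\delta}}4,\quad J_0=\Big\lceil\frac{8\log(3/\zeta)}{\zeta^2}\Big\rceil,\quad J=\Big\lceil\frac{J_0}\delta\Big\rceil,\quad \varepsilon=\frac\delta{J^2},\quad k=2K_0+2 .$$
We then take $q$ large, next $\ell=\log(L/\tau)$ large, and finally $s$ large. Define
$$N=\min\Big\{\lfloor(1-\delta)s\rfloor,\Big\lfloor\frac{d-1}{\lceil\delta\ell\rceil}\Big\rfloor\Big\},\quad b=\Big\lfloor\frac{d-1}N\Big\rfloor,\quad h=\Big\lfloor\frac{\varepsilon N}4\Big\rfloor,\quad M=\big\lceil e^{(1-\delta^2)\ell}\big\rceil .$$
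Then $N\ge cs$, $b\ge\delta\ell$, $Nb\ge(1-\delta)d$ and $N+2h<s$. Define $A,\lambda_0,\lambda_1>0$ by
$$\frac b2\log\Big(1+\frac{A^2}{b\tau^2}\Big)=(1-2\delta^2)\ell,\qquad \lambda_0^2=1-e^{-2\ell/b},\qquad\lambda_1=\lambda_0+2\zeta .$$
Since $\ell/b\le1/\delta$, we have $A^2\le2e^{2/\delta}\tau^2\ell$ and $1-\lambda_1\ge(1-\delta)(1-\lambda_0)$.

If the first term defines $N$, then $\ell/b=(1\pm O(\delta))H/d$. Otherwise both $\ell/b$ and $H/d$ are at least $1/(4\delta)$. In either case $\lambda_0=(1\pm O(\delta))\lambda$. Moreover,
$$A^2(1-\lambda_0^2)=b\tau^2e^{-4\delta^2\ell/b}\big(1-e^{-2(1-2\delta^2)\ell/b}\big)\ge(1-O(\delta))\,b\tau^2\lambda_0^2 .$$
Consequently
$$NA^2(1-\lambda_1^2)\ge(1-O(\delta))\Lambda^2,\qquad NA^2(1-\lambda_1)\ge(1-O(\delta))\frac{\Lambda^2}{1+\lambda}.\tag{7}$$

**Lemma 3 (Codebooks).** *There are sets $\mathcal C_1,\dots,\mathcal C_q$, each of at most $M$ points on the sphere of radius $A$ in $\mathbb R^b$, with the following properties.*

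*(a) The laws $\mathrm{Unif}(\mathcal C_i)^{\tau^2}$ have pairwise $L^1$ distances tending to zero as $\ell\to\infty$, uniformly in $b\ge\delta\ell$.*

*(b) Points of different codebooks have squared distance at least $2A^2(1-\lambda_1)$.*

*(c) Every $x\in\mathbb R^b$ has squared distance at least $A^2(1-\lambda_1^2)$ from all but $J_0$ codebooks.*

*Proof.* Draw $M$ independent uniform points on the sphere for each codebook. Put $a^2=A^2/b$ and use (3) with $g=\varphi_{a^2+\tau^2}$. The logarithm in (3) equals
$$(1-2\delta^2)\ell+\frac{a^2(b-\|G\|^2)+2\tau\langle X,G\rangle}{2(a^2+\tau^2)} .$$
The second term has mean zero and variance at most $ba^2/(a^2+\tau^2)\le2\ell$. With $B=(1-\frac32\delta^2)\ell$, the right side of (3) tends to zero. So (a) holds with probability tending to one.

The cap $\{x:\langle x,e\rangle\ge tA\}$, for a unit vector $e$ and $t\in[0,1]$, has measure at most $(1-t^2)^{(b-1)/2}$. Say that a codebook *hits* $e$ if it meets this cap for $t=\lambda_0+\zeta$. For this $t$ we have $1-t^2\le e^{-2\ell/b}(1-\zeta^2)$. So a given codebook hits a given $e$ with probability at most
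$$Me^{-\ell+1/\delta}e^{-\zeta^2(b-1)/2}\le e^{-\zeta^2b/4}.$$

Take a $\zeta$-net of the unit sphere of size at most $(3/\zeta)^b$. The probability that one of its points is hit by $J_0$ codebooks is at most $(3/\zeta)^bq^{J_0}e^{-J_0\zeta^2b/4}$, which tends to zero. Outside this event, every direction has correlation at most $\lambda_1$ with all points of all but $J_0$ codebooks. This gives (c).

Finally, delete each codeword whose direction is hit by another codebook. This gives (b). The expected deleted fraction is at most $qe^{-\zeta^2b/4}\to0$, so (a) and (c) are preserved. ∎

**Lemma 4 (Outer code).** *There are $\Delta,\gamma>0$, depending only on $\varepsilon$, and a matrix $D\in\{0,1\}^{N\times h}$ with $\|D\|_{\rm op}\le\Delta$ and the following property. If $S$ is uniform on $[0,1]^h$, any $\lfloor\gamma N\rfloor$ coordinates of $DS \bmod 1$ are independent and uniform.*

*Proof.* Let each of $2N$ rows pick five columns independently and uniformly. If $j$ rows cover at most $3j$ columns, then at least $2j$ of their picks are repeats. The probability that this happens for some $j\le\gamma N$ is at most
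$$\sum_{j\le\gamma N}\binom{2N}j2^{5j}\Big(\frac{5j}h\Big)^{2j}\le\sum_{j\le\gamma N}\Big(\frac{Cj}{\varepsilon^2N}\Big)^j ,$$
which is $o(1)$ for small $\gamma$.

For large $\Delta$, Markov's inequality shows that a given row meets a column of weight above $\Delta$ with probability at most $1/4$. So we can retain $N$ rows whose incidence matrix has all row and column weights at most $\Delta$.

Every set of $j\le\gamma N$ rows covers more than $5j/2$ columns, so some column meets exactly one of them. The coordinate of $DS \bmod 1$ for that row is uniform and independent of the other $j-1$. Induction on $j$ finishes the proof. ∎

**The generator.** Divide $\mathbb R/\mathbb Z$ into $q$ equal arcs. Divide the product of arc $i$ with $[0,1]$ into $|\mathcal C_i|$ equal horizontal strips, one for each codeword of $\mathcal C_i$. On a strip, let $\psi$ be its codeword multiplied by $\min(1,\ell\,\mathrm{dist})$. Here $\mathrm{dist}$ is the distance to the boundary, after the strip is rescaled to a unit square.

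The map $\psi$ is $A\ell M$-Lipschitz. Call an argument *regular* if the multiplier equals one. A uniform argument is irregular with probability at most $4/\ell$.

Let $T$ be an $N\times h^k$ array of independent standard Gaussians. Take seeds $z_1\in\mathbb R^N$ and $z_2,z_3\in\mathbb R^h$, and let $\omega$ be the projection of $2z_3/\sqrt h$ onto the unit ball. With the Gaussian distribution function $\Phi$ applied coordinatewise, set
$$V=\Phi(z_1),\qquad U=D\,\Phi(z_2)+\Phi\big(T\omega^{\otimes k}\big)\bmod1,\qquad\rho_T(z)=\big(\psi(U_j,V_j)\big)_{j\le N}.$$
Pad the output with zeros, and let $P_T$ be its law.

A net argument over the $k+1$ unit spheres shows that, with probability $1-o(1)$, the multilinear norm of $T$ is at most $C_k\sqrt N$. Call such $T$ *good*. For good $T$, the vector $U$ is a $C_1$-Lipschitz function of $(\Phi(z_2),\sqrt h\,\omega)$, where $C_1$ does not depend on $q$ or $\ell$. Hence, for large $\ell$,
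$$\mathrm{Lip}(\rho_T)\le C\tau\ell^{3/2}e^{(1-\delta^2)\ell}\le L/2,\qquad\|\rho_T\|\le A\sqrt N\le L\sqrt s/2 ,$$
with $C$ independent of $\ell$. In particular $P_T\in\mathcal G$.

**Lemma 5.**

*(a) There is a law within $2^{-N}$ of $P_T^{\tau^2}$ in $L^1$ for every $T$.*

*(b) Averaged over $T$, the pairs $(U,V)$ of $n+1\le s^{K_0}+1$ clean samples are within $o(1)$ in total variation of independent uniform pairs.*

*(c) For good $T$ there is a set $\mathcal U_T\subset(\mathbb R/\mathbb Z)^N$ of volume at most $2^{-N}$ with the following property. Every $u\notin\mathcal U_T$ and every value of $U$ attainable under $T$ lie in the same arc in at most $2\varepsilon N$ coordinates.*

*Proof.* (a) Let $\pi_u$ be the law of $\psi(u,V_1)+\tau G$, and let $\bar\pi$ be its average over $u$. By Lemma 3(a) and the bound on irregular arguments,
$$p:=\int\|\pi_u-\bar\pi\|_1\,du\to0\qquad\text{as }\ell\to\infty .$$
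The noisy blocks have law $\mathbb E\bigotimes_j\big(\bar\pi+(\pi_{U_j}-\bar\pi)\big)$. Expand this product. By Lemma 4, any $\lfloor\gamma N\rfloor$ coordinates of $U$ are independent and uniform, for every $T$. So the terms with between $1$ and $\lfloor\gamma N\rfloor$ differences vanish. Each term with more differences has norm at most $2^Np^{\lfloor\gamma N\rfloor}$. The distance to $\bar\pi^{\otimes N}$ is thus at most $4^Np^{\lfloor\gamma N\rfloor}\le2^{-N}$ for large $\ell$.

(b) With probability $1-o(1)$, the points $\omega_0,\dots,\omega_n$ all lie on the unit sphere, where they are independent and uniform. Given them, the $N$ rows of $(T\omega_i^{\otimes k})_i$ are independent with law $\mathcal N(0,\Gamma)$, where $\Gamma_{ij}=\langle\omega_i,\omega_j\rangle^k$. Since $\mathbb E\langle\omega_i,\omega_j\rangle^{2k}\le(2k/h)^k$ for $i\ne j$,
$$N\,\mathbb E\|\Gamma-I\|_F^2\le N(n+1)^2(2k/h)^k=O(1/s).$$
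When $\|\Gamma-I\|_F\le1/2$, the divergence from independent standard Gaussians is at most $N\|\Gamma-I\|_F^2/2$. By Pinsker's inequality, the shifts $\Phi(T\omega_i^{\otimes k})$ are within $o(1)$ of independent uniform vectors. They are independent of the seeds $z_1,z_2$, which proves (b).

(c) The vector $(\Phi(z_2),\sqrt h\,\omega)$ lies in a ball of radius $\sqrt{2h}$ in $\mathbb R^{2h}$. So the attainable values of $U$ have an $(\varepsilon\sqrt N/q)$-net of size at most $(C_2q)^{2h}$, with $C_2$ independent of $q$ and $\ell$.

Let $\mathcal U_T$ consist of the vectors that are within $2/q$ of some net point in at least $\varepsilon N$ coordinates. For large $q$, its volume is at most
$$(C_2q)^{\varepsilon N/2}\,2^N(4/q)^{\varepsilon N}\le2^{-N}.$$
An attainable $U$ is within $1/q$ of its net point in all but $\varepsilon^2N$ coordinates. The stated property follows. ∎

**Completing the proof.** Draw $T_+,T_-$ independently. Let $P_y$ be $P_{T_y}$ with its last coordinate, so far unused, set to $yr$.

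*The classes are separable.* Let $A_-$ be the closure of the set of outputs of class $-$ with at most $\delta N$ irregular blocks. Define $A_+$ similarly, requiring also that $U\notin\mathcal U_{T_-}$. By Markov's inequality, a sample has too many irregular blocks with probability at most $4/(\delta\ell)\le1/4$. By Lemma 5(b,c), with probability $1-o(1)$ both arrays are good and $P_y(A_y)\ge2/3$ for both $y$.

A point of $A_+$ and a point of $A_-$ use codewords from different codebooks in at least $(1-2\delta-2\varepsilon)N$ blocks. By Lemma 3(b) and (7), their squared distance is at least
$$4r^2+(1-O(\delta))\frac{2\Lambda^2}{1+\lambda}\ge4r_*^2 .$$

*Every learner fails.* Choose $c$ with $e^{cs}\le2^{N/2}$. By Lemma 5(a), the noisy data can be replaced by data independent of $T_\pm$, at a cost of $o(1)$ in total variation. Let the adversary set the last coordinate of the test point to zero. By Lemma 5(b), the test label is then independent of the training data and the attacked point, up to $o(1)$ in total variation.

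The robust error, averaged over $T_\pm$, is therefore at least $1/2-o(1)$. Discarding the arrays that are not good or not separable costs another $o(1)$. Some admissible pair thus has expected robust error at least $49\%$. ∎

**Remark 2.** These instances also have the form $x=\rho(yz)$. Give a spare seed coordinate mean $s$, and interpolate linearly between the two generators as that coordinate runs over $[-s/2,s/2]$. The resulting map is $L$-Lipschitz, and each class law changes by at most $e^{-s^2/8}$ in total variation.

### A.4 Proof of Theorem 3

We first estimate $\mu^{\tau^2}$ to a small accuracy $\varepsilon_0$. For $P\in\mathcal G$, apply (3) with
$$g=P^{\tau^2},\qquad B=\bar H+2\log(1/\varepsilon_0),\qquad M=\lceil e^{\bar H}\varepsilon_0^{-4}\rceil .$$
By (6), the expected error is at most $3\varepsilon_0$. By Markov's inequality, some choice of centers has error at most $9\varepsilon_0$ and norms at most $6LM\sqrt s$. Round the centers to a $\tau\varepsilon_0$-net of that ball.

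It follows that the possible laws $\mu^{\tau^2}$ have an $O(\varepsilon_0)$-cover in $L^1$, by laws of the same form, of log-cardinality at most $d(e^s/\varepsilon_0)^C$. Given a cover of cardinality $N_0$ and radius $\varepsilon_1$, the minimum distance estimator has expected $L^1$ error $O\big(\varepsilon_1+\sqrt{\log(N_0)/\tilde n}\big)$ (Yatracos, 1985). Thus $d(e^s/\varepsilon_0)^{C'}$ samples give a mixture $\hat\mu$ of two members of $\mathcal G$ such that $E:=\|\hat\mu^{\tau^2}-\mu^{\tau^2}\|_1$ has mean $O(\varepsilon_0)$.

We continue this estimate analytically in the noise level. For a measurable $f$ with $|f|\le1$ and $w\in\mathbb C$, put
$$F(w)=\int\mathbb E\Big[f(G)\,e^{w\langle x,G\rangle-w^2\|x\|^2/2}\Big]\,d(\hat\mu-\mu)(x).$$
The exponential has expected modulus $e^{(\operatorname{Im}w)^2\|x\|^2/2}$, and $\|\rho(z)\|\le L(\sqrt s+\|z\|)$. So $F$ is analytic and bounded by $2e^s$ on the strip $|\operatorname{Im}w|<1/(2L)$.

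For real $w>0$, the supremum of $|F(w)|$ over $f$ is $\|\hat\mu^{1/w^2}-\mu^{1/w^2}\|_1$. By data processing, $|F|\le E$ on $[0,1/\tau]$.

Apply the two-constants theorem (Ransford, 1995) to the strip slit along this segment. It gives
$$|F(1/\tau')|\le E^\theta(2e^s)^{1-\theta},$$
where $\theta\in(0,1)$ is the harmonic measure of the slit seen from $1/\tau'$. This depends only on $L$, $\tau$ and $\tau'$. Take the supremum over $f$, apply Jensen's inequality, and choose $\varepsilon_0=c(\varepsilon e^{-s})^{1/\theta}$. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Fix a small $\delta$, and take $L/\tau$ so large that $\bar H\le(1+\delta)H$. Since $d\ge s$, we have $\Lambda^2\ge\tau^2s/2$. By Lemma 2 and (1), with probability $1-e^{-s}$ we find $P'\in\mathcal G$ with $W_2(P^{\tau^2},P'^{\tau^2})\le2\xi\sqrt s$.

Draw $t$ uniformly from $[(1+\delta)\tau^2,(1+2\delta)\tau^2]$, and then $Y\sim P'^t$. Let $\hat P$ be the law of $m'(Y)$, where $\mu=P$ and $\mu'=P'$. For small enough $\xi$, (2) gives, throughout this interval,
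$$\kappa(t)\le\kappa_0:=\delta^3\tau^2s/L^2 .$$
Integrating the identity in (2) gives $\mathbb E_tu^2\le18\tau^2\kappa_0/\delta=O(\delta^2\Lambda^2)$.

Draw $X$ from the posterior of $P$ at $Y$. Its law has divergence at most $\kappa_0$ from $P$, so it is within $L\sqrt{2\kappa_0}=O(\delta\Lambda)$ of $P$ in $W_2$. Moreover,
$$\mathbb E\|X-m'(Y)\|^2=\mathbb E_t(u^2+\bar v).$$

- If $H\le\delta d$, then $\Lambda^2\ge2(1-\delta)\tau^2H$. Lemma 1(c) gives $\mathbb E_t\bar v\le(1+O(\delta))\Lambda^2$.
- If $H>\delta d$, then $\Lambda^2\ge\delta\tau^2d$. Lemma 1(a,b) gives $\mathbb E_t\bar v\le(1+O(\sqrt\delta))\Lambda^2$.

Thus $W_2(\hat P,P)\le(1+O(\sqrt\delta))\Lambda$. Both laws always have second moment at most $4L^2s$, so the failure event contributes $o(1)$ to the risk.

**Lower bound.** Use the laws $P_T$ of Section A.3, with $T$ conditioned to be good, and let $\tilde n\le2^{N/2}$. By Lemma 5(a,b), the vector $U$ of a fresh sample is uniform and independent of all the data, up to $o(1)$ in total variation.

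Given the data, draw $T_1,\dots,T_J$ independently from the posterior. Couple one point $\hat X\sim\hat P$ optimally with each $X_i\sim P_{T_i}$. Attach to $X_i$ its variables $(U^i,V^i)$. The Bayes risk is then
$$\frac1J\sum_{i\le J}\mathbb E\|\hat X-X_i\|^2 .$$

For $i\ne i'$, the array $T_{i'}$ and the vector $U^i$ are independent given the data. By Lemma 5(c), $\mathbb P(U^i\in\mathcal U_{T_{i'}})=o(1)$. So, with probability $1-o(1)$, the $J$ samples use pairwise different codebooks in all but $J^2\varepsilon N=\delta N$ blocks.

Consider such a block. By Lemma 3(c), all but $J_0$ of the samples that are regular there have squared distance at least $A^2(1-\lambda_1^2)$ from the corresponding block of $\hat X$. The expected fraction of irregular blocks is at most $4/\ell$. By (7), the Bayes risk is at least
$$\Big(1-\delta-\frac{J_0}J-\frac4\ell-o(1)\Big)NA^2(1-\lambda_1^2)\ge(1-O(\delta))\Lambda^2 .$$
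Taking $\delta$ small in terms of $\eta$ completes the proof. ∎
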